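\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dr}[2]{\mathrm{D}_{\alpha}\left(#1\,\middle\|\,#2\right)}
\newcommand{\drp}[2]{\mathrm{D}_{\alpha}^{\delta}\left(#1\,\middle\|\,#2\right)}
\DeclareMathOperator{\Ber}{Ber}

\title{Optimal partition selection from post-processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partition selection, one wants to publish as many of the keys in a dataset as a privacy constraint allows. Harrison and Manurangsi \cite{HM26} showed that when each user holds one key, a greedy recursion gives the optimal release probabilities under $\delta$-approximate $(\alpha,\eps)$-R\'enyi differential privacy. Their proof derives a three-case formula for the approximate R\'enyi divergence between Bernoulli distributions and studies its monotonicity. We give a shorter proof that needs neither the formula nor monotonicity. It is a single induction, whose step post-processes the competing mechanism with one biased coin. The induction applies directly to mechanisms that treat the keys jointly, so it proves both of their optimality theorems at once.
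\end{abstract}

\section{Introduction}

A GROUP BY query can leak information through the mere presence of a key in its output. A system that guarantees differential privacy \cite{DMNS06} must therefore decide at random which keys, or \emph{partitions}, to publish. It may not publish a key that is absent from the data, and it should drop as few of the others as possible.

When each user holds one partition, there is a natural greedy rule. Release a partition of count $0$ with probability $0$. Given the release probability for count $n-1$, take for count $n$ the largest probability that the privacy constraint permits. The main theorem of \cite{HM26} says that this rule is optimal under approximate R\'enyi differential privacy (RDP) \cite{Mir17,PS22}. What has to be shown is that a competitor cannot gain at count $n$ by holding back at count $n-1$. Our proof rests on the observation that anyone who sees the competitor's output can undo the holding back by tossing a coin.

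\subsection{Related work}

Desfontaines, Voss, Gipson and Mandayam \cite{DVGM22} introduced the greedy rule and proved it optimal under $(\eps,\delta)$-DP. The extension to approximate RDP is due to Harrison and Manurangsi \cite{HM26}, and theirs is the only earlier proof of it that we know. They first use joint quasi-convexity to show that the R\'enyi divergence between Bernoulli distributions is monotone on either side of the diagonal (their Lemma~12). They then solve the minimization defining the approximate divergence, in three cases, and transfer the monotonicity to it (Lemma~13). From this they deduce that the greedy step is monotone, and hence that the rule is optimal among mechanisms treating partitions independently (Theorem~14). A further reduction handles all mechanisms (Theorem~15).

The tools we use are standard. Raising the size of a test to a prescribed level with an auxiliary coin is a classical device of Neyman--Pearson theory; see \cite[Chapter~3]{LR05}. Balle et al.\ \cite{BBGHS20} and Riess et al.\ \cite{RGCSK26} use data processing to describe the tests allowed by exact RDP in terms of Bernoulli pairs. Iterating a one-step bound on tests along a path of datasets is the idea behind the group privacy theorem of Dong, Roth and Su \cite{DRS22}. Similar recursions give optimal binary mechanisms on graphs \cite{DMS21} and optimal $f$-DP tests for counts \cite{AV23}.

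\subsection{Our contributions}

\paragraph{A shorter proof of optimality (Section~\ref{sec:main}).}
Theorem~\ref{thm:main} contains Theorems~14 and~15 of \cite{HM26}. The theorems are theirs, and our contribution is the proof. One coin toss replaces their two Bernoulli lemmas, the appeal to quasi-convexity, the monotonicity of the greedy step and the separate reduction for general mechanisms.

We rely on two routine facts: post-processing preserves privacy, and the maximum in the greedy step exists. The earlier proof also needs both, and uses them without comment. We prove them in Lemmas~\ref{lem:post} and~\ref{lem:max}, so the argument is self-contained.

\paragraph{Other privacy notions (Section~\ref{sec:other}).}
Since the induction never evaluates a divergence, it applies unchanged to every order $\alpha\in(0,\infty]$ and to several constraints imposed at once.

\section{Preliminaries}

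Fix $\alpha\in(1,\infty)$, $\eps\ge 0$ and $\delta\in[0,1]$. We write $\Ber(p)$ for the distribution on $\{0,1\}$ with mean $p$, and we identify a random output with its distribution.

\subsection{Privacy tools}

The R\'enyi divergence is $\dr{P}{Q}=\frac{1}{\alpha-1}\log\E_Q\left[(\mathrm{d}P/\mathrm{d}Q)^\alpha\right]$ if $P\ll Q$, and is $\infty$ otherwise.

\begin{definition}[Approximate RDP \cite{PS22}]\label{def:rdp}
For distributions $P,Q$ on a common space, let
\[
\drp{P}{Q}=\inf\left\{\dr{P'}{Q'} : P=(1-\delta)P'+\delta P'',\ Q=(1-\delta)Q'+\delta Q''\right\},
\]
where $P',P'',Q',Q''$ range over distributions on that space. Write
\[
P\approx Q\quad\text{if}\quad \drp{P}{Q}\le\eps\ \text{ and }\ \drp{Q}{P}\le\eps .
\]
A mechanism $M$ is \emph{$(\delta,\alpha,\eps)$-RDP} if $M(X)\approx M(X')$ whenever $X$ and $X'$ are neighbors.
\end{definition}

The relation $\approx$ is symmetric. It is also reflexive, since for $P=Q$ we may take all four components equal to $P$.

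For a randomized map (Markov kernel) $K$, let $KP$ be the distribution of $K(x)$ when $x\sim P$. The next lemma is well known \cite[Appendix~E]{PS22}. We recall the usual proof by Jensen's inequality, as in \cite[Theorem~1]{vEH14}.

\begin{lemma}[Post-processing]\label{lem:post}
If $P\approx Q$, then $KP\approx KQ$.
\end{lemma}

\begin{proof}
Since $K$ preserves mixtures, it maps each decomposition of $(P,Q)$ in Definition~\ref{def:rdp} to a decomposition of $(KP,KQ)$. So it is enough to show $\dr{KP'}{KQ'}\le\dr{P'}{Q'}$, and we may assume that $R=\mathrm{d}P'/\mathrm{d}Q'$ exists. Draw $x\sim Q'$ and let $y=K(x)$. Every event $A$ has $(KP')(A)=\E[R(x)\mathbf{1}_{y\in A}]$, so $\E[R(x)\mid y]$ is the density of $KP'$ with respect to $KQ'$. By Jensen's inequality, its $\alpha$-th moment is at most that of $R(x)$.
\end{proof}

\subsection{Partition selection}

Let $U$ be a nonempty set of partitions. A dataset is a vector of counts $X\in\Z_{\ge0}^U$ with finite or countable support. Two datasets are neighbors if $\|X-X'\|_1\le1$, which is the setting $\Delta_1=1$ of \cite{HM26}. Distinct neighbors thus differ by a unit vector $e_u$.

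\begin{definition}[Mechanisms and primitives]
A \emph{selection mechanism} $M$ maps each dataset $X$ to a random subset of $\{u:X_u>0\}$. A \emph{primitive} is a function $\pi:\Z_{\ge0}\to[0,1]$ with $\pi(0)=0$. It defines the selection mechanism $M_\pi$ that releases each $u$ independently with probability $\pi(X_u)$. We call $\pi$ $(\delta,\alpha,\eps)$-RDP if $M_\pi$ is.
\end{definition}

\begin{definition}[Optimality \cite{HM26}]
A $(\delta,\alpha,\eps)$-RDP primitive is \emph{optimal} if it is pointwise at least as large as every other such primitive. A $(\delta,\alpha,\eps)$-RDP selection mechanism is \emph{optimal} if, on every dataset, its expected output size is at least that of every other such mechanism.
\end{definition}

\section{Optimal partition selection}\label{sec:main}

The greedy rule of \cite{HM26} is
\begin{equation}\label{eq:greedy}
L(q)=\max\{p\in[0,1]:\Ber(p)\approx\Ber(q)\},\qquad
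\pi^*(0)=0,\qquad \pi^*(n)=L(\pi^*(n-1)).
\end{equation}
They take the maximum over $p\in[q,1]$. This gives the same value, because $p=q$ is always feasible. We first check that the definition makes sense.

\begin{lemma}\label{lem:max}
For each $q\in[0,1]$, the feasible set in \eqref{eq:greedy} is compact, so its maximum exists.
\end{lemma}

\begin{proof}
The set $C_\eta=\{(x,y)\in[0,1]^2:\dr{\Ber(x)}{\Ber(y)}\le\eta\}$ is compact. Indeed, it is cut out by the closed conditions
$x^\alpha(y+s)^{1-\alpha}+(1-x)^\alpha(1-y+s)^{1-\alpha}\le e^{(\alpha-1)\eta}$ for all $s>0$.
By Definition~\ref{def:rdp}, the pairs $(p,q)$ with $\drp{\Ber(p)}{\Ber(q)}\le\eps$ form the set
$\bigcap_{\eta>\eps}\left((1-\delta)C_\eta+\delta[0,1]^2\right)$,
which is therefore compact. Intersect it with its mirror image in the diagonal and fix $q$.
\end{proof}

\begin{theorem}\label{thm:main}
The mechanism $M_{\pi^*}$ is $(\delta,\alpha,\eps)$-RDP, and every $(\delta,\alpha,\eps)$-RDP selection mechanism $M$ satisfies
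\begin{equation}\label{eq:bound}
\bbP(u\in M(X))\le\pi^*(X_u)\qquad\text{for all $X$ and $u$.}
\end{equation}
Consequently, $\pi^*$ is the optimal primitive and $M_{\pi^*}$ is an optimal selection mechanism.
\end{theorem}

\begin{proof}
\emph{(Privacy)} Consider neighbors $X$ and $X+e_u$, and let $n=X_u$. Given a bit, output a set that contains $u$ exactly when the bit is $1$, and contains each $v\ne u$ independently with probability $\pi^*(X_v)$. This map sends $\Ber(\pi^*(n))$ to $M_{\pi^*}(X)$ and $\Ber(\pi^*(n+1))$ to $M_{\pi^*}(X+e_u)$. As $\Ber(\pi^*(n+1))\approx\Ber(\pi^*(n))$ by \eqref{eq:greedy}, Lemma~\ref{lem:post} gives $M_{\pi^*}(X+e_u)\approx M_{\pi^*}(X)$.

\medskip
\emph{(Optimality)} We prove \eqref{eq:bound} by induction on $n=X_u$. For $n=0$, both sides are $0$. For $n\ge1$, let $q=\pi^*(n-1)$ and $a=\bbP(u\in M(X-e_u))$. By induction $a\le q$, so there is a $t\in[0,1]$ with $a+(1-a)t=q$. Post-process the output of $M$ as follows:
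\begin{center}
return $1$ if $u$ was released, and otherwise return a fresh $\Ber(t)$ bit.
\end{center}
This turns $M(X-e_u)$ into $\Ber(q)$, and turns $M(X)$ into $\Ber(p)$ for some $p\ge\bbP(u\in M(X))$. Lemma~\ref{lem:post} gives $\Ber(p)\approx\Ber(q)$, so
\[
\bbP(u\in M(X))\le p\le L(q)=\pi^*(n).
\]
This proves \eqref{eq:bound}. Taking $M=M_\pi$ and $X=ne_u$ in \eqref{eq:bound} gives $\pi(n)\le\pi^*(n)$ for every $(\delta,\alpha,\eps)$-RDP primitive $\pi$. Summing \eqref{eq:bound} over $u$ gives $\E|M(X)|\le\E|M_{\pi^*}(X)|$.
\end{proof}

\subsection{Other privacy notions}\label{sec:other}

The proof of Theorem~\ref{thm:main} uses only that $\approx$ is reflexive and symmetric and satisfies Lemmas~\ref{lem:post} and~\ref{lem:max}. The theorem therefore holds for every relation with these properties, with $L$ and $\pi^*$ defined by \eqref{eq:greedy}.

\paragraph{All positive orders.}
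For every $\alpha\in(0,\infty]$, one has $\dr{KP}{KQ}\le\dr{P}{Q}$ \cite[Theorem~9 and Example~2]{vEH14}. Moreover, $\dr{P}{Q}$ is lower semicontinuous in $(P,Q)$ under setwise convergence \cite[Theorem~15]{vEH14}, so $C_\eta$ is compact. These are the only facts about $\mathrm{D}_\alpha$ used in the two lemmas. Hence the theorem also holds for $0<\alpha\le1$ and for $\alpha=\infty$. The last case is $(\eps,\delta)$-DP \cite[Appendix~E]{PS22}, the setting of \cite{DVGM22}.

\paragraph{Several constraints at once.}
The required properties pass to intersections of relations. So the greedy rule remains optimal when a whole family of guarantees $(\delta_i,\alpha_i,\eps_i)$ is required simultaneously.

\section{Conclusion}

The optimality of greedy partition selection follows from post-processing and the existence of the greedy step. The explicit Bernoulli formula of \cite{HM26} is still useful for computing $\pi^*$, but the theorem does not depend on it.

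The assumption that each user holds one partition enters in the privacy step, where all dependence on that user passes through a single bit. With several partitions per user this fails, and \cite{HM26} show that for some parameters no optimal mechanism exists. We do not address their question of how far that range of parameters extends.

\end{document}
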